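\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\he{\hat\varepsilon}
\def\He{\mathrm{He}}
\def\tr{\operatorname{tr}}
\def\cov{\operatorname{cov}}
\def\dv{\operatorname{div}}
\def\av#1{\langle #1\rangle}

\begin{document}

\title{Posterior Edgeworth expansions for a randomized effect\\ under irregular nuisance priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the marginal posterior of a scalar effect $\psi$ in the normal regression model $y=\psi z+f+\sigma\eps$ with $n$ observations. The covariate $z$ has independent, centered, sub-Gaussian entries and is independent of everything else, as in a randomized experiment. The nuisance parameters $(f,\sigma)$ are drawn from their prior, with $\sigma$ bounded away from zero and infinity, and $\psi$ has an independent smooth prior. Apart from a bound on its scale, the prior for $f\in\R^n$ is arbitrary: it need not be smooth or log-concave, and its posterior need not contract. We prove that the formal Edgeworth expansion with one correction term has error of order $n^{-1}$, up to logarithms, if $\sigma$ has a bounded prior density given $f$. Without that density, for instance when $\sigma$ is known, the order is $n^{-1/2}$. An example shows that both rates are sharp up to logarithms, and that no fixed number of further terms improves them. A normal approximation, at a slower rate, is also proved for smooth non-normal errors.
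\end{abstract}

\section{Introduction}
\label{sec:intro}

The formal Edgeworth expansion of a posterior density centers the parameter at its posterior mean, scales it by its posterior standard deviation, and corrects the normal density by terms built from the standardized cumulants $\kappa_3,\kappa_4,\ldots$. \citet{KK} studied this expansion for a smooth likelihood with one parameter. Their central lemma is that $\kappa_j=O(n^{-(j-2)/2})$ for $j=3,4,5$. They obtain it by applying Laplace's method to the moments and checking that the leading terms cancel.

Unlike other posterior expansions, the formal one refers to no mode and no derivative. It makes sense for the marginal posterior of an interest parameter after any nuisance parameter has been integrated out. The nuisance parameter might be a long regression vector with a spike-and-slab prior, a sum of trees, or a neural network. Laplace's method is unavailable for such priors, and the nuisance posterior may have exponentially many modes. This raises the question of how much of the formal expansion depends on regularity in the first place.

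We answer this question for the additive effect $\psi$ of a randomized covariate $z$ in the model $y=\psi z+f+\sigma\eps$ with normal errors. The prior for $\psi$ is smooth, $\sigma$ lies in a compact subset of $(0,\infty)$, and the only restriction on the prior for $f\in\R^n$ is that $n^{-1/2}|f|$ has a bounded exponential moment. Suppose that $\sigma$ has a bounded prior density given $f$. Theorem~\ref{thm:main} shows that, up to powers of $\log n$,
\[
\kappa_3=O_p(n^{-1/2}),\qquad \kappa_j=O_p(n^{-1})\quad(j\ge4),
\]
and that the standardized posterior density equals $\phi(\vartheta)\{1+\kappa_3(\vartheta^3-3\vartheta)/6\}+O_p(n^{-1})$, uniformly in $\vartheta$. This is the accuracy of the same approximation in a regular one-parameter model, and the bounds are uniform over all the priors allowed.

The result cannot be carried further. Theorem~\ref{thm:lower} gives priors for which $\kappa_5$ is of order $n^{-1}$, up to logarithms, and for which no fixed number of Edgeworth terms does better than one. Thus the first two of the three cumulant orders of \citet{KK} survive without regularity, and the third does not. The prior for $\sigma$ also matters. If $\sigma$ is known, the worst-case error is of order $n^{-1/2}$, and we determine the rates in between. Theorem~\ref{thm:general} gives a Bernstein--von Mises theorem, with rate $n^{-1/4}$ up to logarithms, for non-normal errors whose log densities have three bounded derivatives.

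Two restrictions should be kept in mind. First, $z$ is independent of the nuisance parameter, and without this the results are false. Second, probabilities are computed with $\psi$ fixed and the nuisance parameter drawn from its prior, as in the theorem of \citet{Doob}. We describe the posterior for data that are typical of the Bayesian model, and make no claim about a fixed $f$ that is atypical of the prior.

The proof writes derivatives of the log integrated likelihood as conditional cumulants of the errors given the data. \citet{KK} point out that conditional cumulants are hard to bound, since the formula of \citet{Brillinger} has no converse. We bound them through the inner product of two independent posterior draws. The main new estimate, Lemma~\ref{lem:overlap}, controls the conditional fourth moment of this inner product at the optimal order, up to logarithms.

\section{Background}

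\subsection{Posterior Expansions with Nuisance Parameters}

In fixed dimension, posterior expansions are obtained from Taylor series \citep{Johnson}, Laplace's method \citep{KTK} or Stein's identity \citep{Weng}. \citet{TangReid} study marginal Laplace approximations in growing dimension $d$. \citet{Katsevich} obtain Laplace expansions whose remainder vanishes when $d^{L+1}/n^L\to0$, for any fixed $L$. All of these require a smooth log posterior with a dominant mode. Semiparametric Bernstein--von Mises theorems \citep{BickelKleijn,CastilloRousseau} allow an infinite-dimensional nuisance parameter and hold at a fixed true value. They require posterior contraction, together with conditions on how the prior responds to a shift in the least favorable direction.

Two other lines of work supply ideas used here. \citet{Sudakov} and \citet{DF} showed that most projections of a high-dimensional law are nearly normal if its norm concentrates and two independent draws are nearly orthogonal. Rates are given by \citet{Reeves} and \citet{BCG}. In Bayesian inference with a correct prior, the inner product of two posterior draws is called the overlap. It is known to concentrate after one adds weak Gaussian side information and averages over its strength \citep{Barbier}. The same mechanism underlies stochastic localization \citep{Eldan,EM}. We use side information only inside a proof, so the posterior under study is not perturbed.

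\subsection{The Model and Its Formal Expansion}

We observe $y,z\in\R^n$ with
\[
y=\psi z+r,\qquad r=f+\sigma\eps .
\]
Other covariates are treated as fixed and absorbed into the prior $\Pi$ for $(f,\sigma)$, which may change with $n$ in any way. The data are generated with $\psi=\psi_0$ and $(f,\sigma)\sim\Pi$. Fix $K\ge1$.
\begin{enumerate}
\item\label{a1} The entries of $z$ are independent of one another, of the nuisance parameters and of the errors. They satisfy $\E z_i=0$, $\E z_i^2\ge1/K$ and $\E\exp(z_i^2/K)\le2$.
\item\label{a2} A priori, $\psi$ is independent of the nuisance parameters. Its density $\pi$, possibly improper, is everywhere at most $K\pi(\psi_0)$. The first two derivatives of $\log\pi$ exist and are bounded by $K$ on $|\psi-\psi_0|\le1/K$.
\item\label{a3} The vector $\eps$ is standard normal and independent of $(f,\sigma)$. Moreover $1/K\le\sigma\le K$ and $\E\exp\{|f|/(Kn^{1/2})\}\le2$.
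\end{enumerate}
In an experiment, $z_i$ is the treatment indicator minus its known assignment probability. The condition on $f$ holds if the $f_i$ are uniformly sub-exponential, however they depend on one another. The vector $f$ may include further noise of any form compatible with this condition.

Let $Q$ be the least number such that, almost surely, $\Pi(\sigma^2\in I\mid f)\le Q$ for every interval $I$ of length $n^{-1/2}$. Our rate is
\[
\delta_n=n^{-1/2}Q .
\]
It always lies between a constant multiple of $n^{-1}$ and $n^{-1/2}$. If $\sigma^2$ has a conditional density bounded by $K$, then $\delta_n\le K/n$. If $\sigma$ is known, then $\delta_n=n^{-1/2}$.

Let $p$ be the prior predictive density of $r$, and put
\[
t=n^{1/2}(\psi-\psi_0),\qquad r_t=r-n^{-1/2}tz,\qquad h(t)=\log p(r_t).
\]
Then $h$ is the log integrated likelihood, and the posterior density $\pi_n(t)$ is proportional to $\pi(\psi_0+n^{-1/2}t)e^{h(t)}$. Let $\vartheta$ be $\psi$ standardized by its posterior mean and standard deviation, with posterior density $p_n$ and cumulants $\kappa_j$. With $\He_j$ the monic Hermite polynomials, the one-term formal expansion is
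\[
e_n(\vartheta)=\phi(\vartheta)\{1+\kappa_3\He_3(\vartheta)/6\}.
\]
We measure random errors by $\|X\|_0=\E\min(1,|X|)$, counting the minimum as $1$ when $X$ is undefined. If $\|X\|_0\le a_n\to0$, then $X=O_p(a_n)$.

\subsection{Moment Inequalities}

Throughout, $n\ge3$. Constants $C$ depend only on $K$ and, where it appears, on an integer $m$. We write $a\lesssim b$ for $a\le(\log n)^Cb$. The norm $\|\cdot\|$ of a matrix or array is the Frobenius norm, and $\|X\|_q$ is the $L^q$ norm for $q\ge1$. Call $X$ \emph{tame} if $\|X\|_q\le(q\log n)^C$ for all $q\ge1$. The letter $\Theta$ denotes a tame variable, which may change between occurrences.

\begin{lemma}\label{lem:tame}
(a) Sums, products and conditional expectations of tame variables are tame, as is the maximum of $n$ uniformly tame variables. For tame $X$ and fixed $A$, there is a $C$ with $\P\{|X|>(\log n)^C\}\le n^{-A}$.

(b) If $X$ is tame, $Y\ge0$ and $\|Y\|_2\le n^C$, then $\E(|X|Y)\lesssim\E Y+n^{-2}$.

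(c) Tameness is preserved by a change of measure whose density $L$ has $\log\E L^2\lesssim1$.
\end{lemma}

\begin{proof}
Part (a) follows from the inequalities of H\"older, Jensen and Markov, taking $q$ at least a multiple of $\log n$ for the last two claims. For (b), split according to whether $|X|\le(\log n)^C$. For (c), put $a=2+\log\E L^2$. Interpolation between $L^1$ and $L^2$ gives $\|L\|_{a/(a-1)}\le e$, so $\E(L|X|^q)\le e\|X\|_{aq}^q$.
\end{proof}

We use three known facts. First, if $\E(Y\mid X)=0$ and $q\ge2$, then $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ \citep{Rio}. Let $F_S$ be functions of independent variables with indices in $S$, each having mean zero in every one of its arguments. Conditioning on one variable at a time and using Minkowski's inequality gives
\begin{equation}\label{eq:rio}
\Big\|\sum_SF_S\Big\|_q^2\le\sum_Sq^{|S|}\|F_S\|_q^2 .
\end{equation}
In particular, $\sum_ia_iX_i/|a|$ is tame for independent, centered, uniformly tame $X_i$.

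Second, for standard normal $\eps$ and a smooth vector field $u=u(\eps)$,
\begin{equation}\label{eq:stein}
\E(u\cdot\eps-\dv u)^2\le\E|u|^2+\E\|\nabla u\|^2
\end{equation}
\citep{Stein,BellecZhang}.

Third, let $\xi$ have moments of all orders, and let $W$ be a standard Brownian motion independent of $(\xi,r)$. Let $\mathcal F_\tau$ be generated by $r$ and $(u\xi+W_u)_{u\le\tau}$. Then $M_\tau=\E(\xi\mid\mathcal F_\tau)$ satisfies
\begin{equation}\label{eq:filter}
\E|M_\tau-M_0|^2=\int_0^\tau\E\|\cov(\xi\mid\mathcal F_u)\|^2\,du .
\end{equation}
This is It\^o's isometry for the filtering equation; see \citet{Eldan} and \citet{EM}.

\section{Main results}

We first bound the third and fourth derivatives of $h$ at the single point $t=0$, where they are conditional cumulants. We then extend the fourth-derivative bound to an interval and deduce the expansions of the density and distribution function.

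\subsection{The Order of the Conditional Cumulants}
\label{sec:cumulants}

Assumptions \ref{a1} and \ref{a3} are in force in this subsection. Multiplying $y$ by a constant and enlarging $K$, we may suppose that $\sigma^2\ge3$. Splitting the error into two independent parts and renaming them, we write
\[
r=\xi+\eps,\qquad \xi=f+s^{1/2}\eps',\qquad s=\sigma^2-1\in[2,K^2],
\]
with $\eps,\eps'$ independent and standard normal. Define a \emph{reference model} $\P^*$ by the same first two formulas. In it $f$ keeps its marginal law, while $s$ is independent of $f$ with density $w(s)=s^3e^{-s}/6$ on $(0,\infty)$. Let $\phi_s$ be the $N(0,sI_n)$ density.

\begin{lemma}\label{lem:dom}
The law of $\xi$ under $\P$ is at most $\Lambda=Cn\delta_n$ times its law under $\P^*$.
\end{lemma}

\begin{proof}
We have $\phi_{s/(1+u)}\phi_{s/(1-u)}=(1-u^2)^{n/2}\phi_s^2$. Hence $\phi_s\le C\{\phi_{s/(1+u)}+\phi_{s/(1-u)}\}$ for $0<u<n^{-1/2}/2$. Average over $u$. Since $w$ is bounded below on $[1,2K^2]$,
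\[
\phi_s\le Cn^{1/2}\int_{|s'-s|\le Cn^{-1/2}}\phi_{s'}\,w(s')\,ds' .
\]
Integrating over the law of $s$ given $f$ bounds the conditional density of $\xi-f$ by $Cn^{1/2}Q\int\phi_{s'}w(s')\,ds'$.
\end{proof}

The next identity is an integrated form of Bochner's formula, of the kind used to differentiate Fisher information along the heat flow \citep{Villani}.

\begin{lemma}\label{lem:hess}
(a) Let a random vector have a positive $C^3$ density $p$, and suppose that the partial derivatives of $p$ up to order three, divided by $p$, have moments of all orders. Put $S=\nabla\log p$, $H=\nabla^2\log p$ and $B=p^{-1}\sum_i\partial_i^2p$. Then
\[
\E\|H\|^2=\E B^2-\tfrac12\E(B|S|^2).
\]
(b) For $v\in[1/2,1]$, let $p_v$ be the $\P^*$-density of $\xi+v^{1/2}\eps$, and let $H_v$ be $\nabla^2\log p_v$ evaluated at that vector. Then $\E^*\|H_v\|^2\le Cn$.
\end{lemma}

\begin{proof}
We have $\E\,\partial_iF=-\E(FS_i)$ whenever $F$, $\partial_iF$ and $FS_i$ are integrable. Note that $B=\tr H+|S|^2$, and put $G=\tr H+|S|^2/2=B-|S|^2/2$. Taking $F=H_{ij}S_j$ and summing gives $\E\|H\|^2=-\E(S\cdot\nabla G)$. Taking $F=S_iG$ and summing gives $-\E(S\cdot\nabla G)=\E(BG)$. This proves (a).

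For $p_v$, the ratios in (a) are conditional expectations of polynomials in $\eps$. So (a) applies, and $\E^*|S|^4\le Cn^2$. The heat equation $\sum_i\partial_i^2\phi_s=2\partial_s\phi_s$ and an integration by parts in $s$ show that $B$ is the conditional expectation of $-2w'(s)/w(s)=2-6/s$. Therefore $\E^*B^2\le C$, and (b) follows by the Cauchy--Schwarz inequality.
\end{proof}

Define
\[
\he=\he(r)=\E^*(\eps\mid r)=-\nabla\log p_1(r),\qquad x=n^{-1/2}(\eps-\he).
\]
We use this same function $\he$ under both $\P$ and $\P^*$. Write $\av\cdot$ and $\av\cdot^*$ for conditional expectation given $(r,z)$ in the two models. Inside brackets, $x'$ is a conditionally independent copy of $x$, and $R=x\cdot x'$. Each $\he_i$ and $|x|$ are tame under $\P^*$. By Lemmas \ref{lem:tame}(c) and \ref{lem:dom}, a function of $(\xi,\eps)$ that is tame under $\P^*$ is also tame under $\P$.

\begin{lemma}\label{lem:overlap}
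$\E^*\{(\av{R^4}^*)^{1/2}\}\lesssim n^{-1}$.
\end{lemma}

\begin{proof}
Work under $\P^*$, with the notation of \eqref{eq:filter}. Given $\mathcal F_\tau$, the statistic $(r+\tau\xi+W_\tau)/(1+\tau)$ is sufficient for $\xi$. It equals $\xi$ plus normal noise of variance $v=1/(1+\tau)$. Differentiating its density twice gives $\cov(\xi\mid\mathcal F_\tau)=vI+v^2H_v$. By \eqref{eq:filter} and Lemma~\ref{lem:hess},
\[
\E^*|M_\tau-M_0|^2\le Cn\tau\qquad(0\le\tau\le1).
\]
Put $N=\lfloor\log_2n\rfloor$ and $\tau_k=2^k/n$. Decompose $-x=n^{-1/2}(\xi-M_0)=\sum_{k=0}^{N+1}U_k$, where
\[
U_0=\frac{M_{\tau_0}-M_0}{n^{1/2}},\qquad U_k=\frac{M_{\tau_k}-M_{\tau_{k-1}}}{n^{1/2}}\quad(1\le k\le N),\qquad U_{N+1}=\frac{\xi-M_{\tau_N}}{n^{1/2}} .
\]
Each $|U_k|$ is tame. The preceding bound, together with $\E^*|x|^2\le1$ for $k=N+1$, gives
\begin{equation}\label{eq:energy}
\E^*|U_k|^2\le C2^k/n .
\end{equation}

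Let $(U_k')$ be a conditionally independent copy of $(U_k)$ given $r$. For any unit vector $u$ determined by $r$ and this copy,
\begin{equation}\label{eq:direction}
|u\cdot U_k|\le2^{-k/2}\Theta ,
\end{equation}
uniformly in $u$ and $k$. This is immediate for $k=0$. For $k\ge1$, note that $\tau\xi+W_\tau$ is $\mathcal F_\tau$-measurable, so
\[
\xi-M_\tau=\{\E^*(W_\tau\mid\mathcal F_\tau)-W_\tau\}/\tau .
\]
Given $r$ and the copy, $u\cdot W_\tau$ is $N(0,\tau)$. Hence $\|u\cdot(\xi-M_\tau)\|_q\le2(q/\tau)^{1/2}$. Apply this at $\tau_{k-1}$ and, if $k\le N$, at $\tau_k$.

Thus early increments are short, and late increments are small in every fixed direction. To combine these facts, put
\[
\Sigma_k=\E^*(U_kU_k^\top\mid r),\qquad \omega=n^{-1}+\sum_k2^{-k}\tr\Sigma_k .
\]
By \eqref{eq:energy}, $\E^*\omega\lesssim n^{-1}$. Applying \eqref{eq:direction} in the direction of $U_l'$, and then to the copy in the directions of the $n$ eigenvectors of $\Sigma_k$, gives
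\[
(U_k\cdot U_l')^2\le\Theta\,2^{-k}|U_l'|^2,\qquad U_l'^\top\Sigma_kU_l'\le\Theta\,2^{-l}\tr\Sigma_k .
\]
Use the first inequality and Lemma~\ref{lem:tame}(b), average over $U_k$ given $r$ and the copy, and then use the second inequality in the same way. This yields
\begin{align*}
\E^*\frac{(U_k\cdot U_l')^4}{\omega}
&\lesssim\E^*\frac{2^{-k}|U_l'|^2\;U_l'^\top\Sigma_kU_l'}{\omega}+n^{-2}\\
&\lesssim\E^*\Big(2^{-l}|U_l'|^2\,\frac{2^{-k}\tr\Sigma_k}{\omega}\Big)+n^{-2}\lesssim n^{-1}.
\end{align*}
Since $R=\sum_{k,l}U_k\cdot U_l'$ has $(N+2)^2$ terms, $\E^*(R^4/\omega)\lesssim n^{-1}$. Finally,
\[
\E^*\{(\av{R^4}^*)^{1/2}\}\le(\E^*\omega)^{1/2}\{\E^*(R^4/\omega)\}^{1/2}\lesssim n^{-1}.\qedhere
\]
\end{proof}

Let $v_{ji}$ be the $j$th cumulant of $z_i$. For fixed $x$, the $j$th cumulant of $z\cdot x$ is $\lambda_j=\sum_iv_{ji}x_i^j$. Put
\[
b(r)=\av{\lambda_2}^*,\qquad c(r)=\av{\lambda_3}^*,\qquad\beta=\lambda_2-b(r),\qquad\gamma=\lambda_3-c(r).
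\]
The variables $\beta$, $n^{1/2}\gamma$, $n^{1/2}c(r)$ and $n\lambda_4$ are tame.

\begin{lemma}\label{lem:shell}
$\E^*\beta^2\lesssim n^{-1}$ and $\E^*\gamma^2\lesssim n^{-3/2}$.
\end{lemma}

\begin{proof}
Write $X\equiv Y$ if $X-Y$ is a function of $r$ plus a term with second moment $\lesssim n$ under $\P^*$. Put $H=H_1$, so that $\nabla\he=-H$. We apply \eqref{eq:stein} conditionally on $\xi$.

For $u_i=v_{2i}\he_i$, the divergence is a function of $r$, and Lemma~\ref{lem:hess} gives $\sum_iv_{2i}\he_i\eps_i\equiv0$. Also $\sum_iv_{2i}\eps_i^2\equiv0$. Hence $n\lambda_2\equiv0$, which gives the first claim.

For $u_i=v_{3i}\he_i\eps_i$, we have $\|\nabla u\|^2\le C|\he|^2+C\|H\|^2\max_i\eps_i^2$. This has expectation $\lesssim n$ by Lemma~\ref{lem:tame}(b). Therefore $\sum_iv_{3i}\he_i\eps_i^2\equiv-\sum_iv_{3i}H_{ii}\eps_i$. Expanding the cubes and using $\sum_iv_{3i}\eps_i^3\equiv0$, we obtain
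\[
n^{3/2}\lambda_3\equiv a\cdot(\eps-\he),\qquad a_i=3v_{3i}(\he_i^2+H_{ii}).
\]
The conditional covariance of $\eps$ is $I+H$, and $\E^*|a|^4\le Cn^2$. So the right side has second moment at most $\E^*\{|a|^2(1+\|H\|)\}\le Cn^{3/2}$.
\end{proof}

\begin{lemma}\label{lem:cumulants}
There is a tame function $D(r)>0$ with $\E D\lesssim\delta_n$ such that
\[
|h'''(0)|\le\Theta\,(n^{-1/2}+D^{3/4}),\qquad|h''''(0)|\le\Theta D .
\]
\end{lemma}

\begin{proof}
Take
\[
D=\av{R^4}^{1/2}+\av{\beta^2}+\av{\gamma^2}^{2/3}+\av{|\lambda_4|}+n^{-1},
\]
which is tame. By Lemma~\ref{lem:dom} and Bayes' formula, $p(r)\av F\le\Lambda p_1(r)\av F^*$ for every $F=F(x)\ge0$. Applying this to both copies gives $p(r)\av{R^4}^{1/2}\le\Lambda p_1(r)(\av{R^4}^*)^{1/2}$. Integrate over $r$. By Lemmas \ref{lem:overlap} and \ref{lem:shell} and Jensen's inequality,
\[
\E D\lesssim\Lambda/n+(\Lambda n^{-3/2})^{2/3}\lesssim\delta_n .
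\]

Since
\begin{equation}\label{eq:h}
h(t)-h(0)=-\frac{t^2|z|^2}{2n}+\frac{t\,z\cdot\he}{n^{1/2}}+\log\av{e^{tz\cdot x}},
\end{equation}
the derivatives in question are conditional cumulants of $z\cdot x$. For fixed $x$, define Appell polynomials $P_j=P_j(x,z)$ by $e^{tz\cdot x}/\E_ze^{tz\cdot x}=\sum_jt^jP_j/j!$. Explicitly,
\[
P_j=\sum_{i_1,\ldots,i_j}x_{i_1}\cdots x_{i_j}\prod_iA_{i,k_i}(z_i).
\]
Here $k_i$ is the multiplicity of $i$ in $(i_1,\ldots,i_j)$, $A_{i,0}=1$, and for $k\ge1$ the polynomial $A_{i,k}(z_i)$ has degree $k$ and mean zero. For a function $F(x)$, the array $\av{Fx_{i_1}\cdots x_{i_j}}$ has squared norm $\av{F(x)F(x')R^j}$. Group the terms by their set of distinct indices; each group has at most $j^j$ terms. Then \eqref{eq:rio} gives, for fixed $r$ and $j\le4$,
\begin{equation}\label{eq:appell}
\|\av{FP_j}\|_{L^q(z)}\le(Cq)^{C}\av{F(x)F(x')R^j}^{1/2}.
\end{equation}
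It follows that $|\av{P_j}|\le\Theta D^{j/4}$ for $j\le4$. By the Cauchy--Schwarz inequality, it also follows that $|\av{FP_j}|\le\Theta\av{F^2}^{1/2}D^{j/4}$ for $j\le2$.

Up to terms of order $t^5$,
\[
\av{e^{tz\cdot x}}=e^{bt^2/2+ct^3/6}\Big(1+\sum_{j=1}^4a_jt^j/j!\Big),
\]
where
\begin{gather*}
a_1=\av{P_1},\qquad a_2=\av{P_2+\beta},\qquad a_3=\av{P_3+3\beta P_1+\gamma},\\
a_4=\av{P_4+6\beta P_2+4\gamma P_1+3\beta^2+\lambda_4}.
\end{gather*}
The bounds just obtained give $|a_j|\le\Theta D^{j/4}$. Taking logarithms,
\[
h'''(0)=c+a_3-3a_1a_2+2a_1^3,\qquad h''''(0)=a_4-4a_1a_3-3a_2^2+12a_1^2a_2-6a_1^4 ,
\]
and the lemma follows.
\end{proof}

\begin{remark}
The square root in Lemma~\ref{lem:overlap} is taken before the outer expectation. This makes the bound linear in $\Lambda$ when it is transferred to $\P$. It also allows for data of probability about $n^{-1}$ on which the posterior has two distant modes of comparable weight.
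\end{remark}

\subsection{The expansion of the posterior density}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $m\ge4$ be an integer. There is a constant $C$, depending only on $K$ and $m$, such that for all $n\ge3$,
\[
\Big\|\sup_\vartheta\,(1+|\vartheta|)^m|p_n(\vartheta)-e_n(\vartheta)|\Big\|_0\le\delta_n(\log n)^C ,
\]
and
\[
\|\kappa_3\|_0\le(n^{-1/2}+\delta_n^{3/4})(\log n)^C,\qquad\|\kappa_j\|_0\le\delta_n(\log n)^C\quad(4\le j\le m).
\]
\end{theorem}

The remaining part of the argument does not use normality of the errors, so we state it separately.

\begin{lemma}\label{lem:reduce}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $k\in\{3,4\}$, $m\ge4$ and $\alpha\ge1/(Cn)$. Suppose that $p$ is positive and $C^k$, that $n^{-1/2}|r|$ is tame, and that:
\begin{enumerate}
\item[(i)] $h''(t)\ge-C|z|^2/n$ for all $t$;
\item[(ii)] for $t^2\le n/C$, the density of the law of $(r_t,z)$ with respect to that of $(r,z)$ has second moment at most $\exp(Ct^2)$, and the corresponding density for $r_t$ alone has second moment at most $\exp(Ct^4/n)$;
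\item[(iii)] $|h^{(k)}(0)|\le\Theta D(r)$, where $D>0$ is tame and $\E D\lesssim\alpha$;
\item[(iv)] $\E g^2\lesssim\alpha$, where $g=h'''(0)$ if $k=4$ and $g=0$ if $k=3$.
\end{enumerate}
Then $\|\sup_\vartheta(1+|\vartheta|)^m|p_n-e_n|\,\|_0\lesssim\alpha$, $\|\kappa_3\|_0\lesssim\E|g|+\alpha$, and $\|\kappa_j\|_0\lesssim\alpha$ for $4\le j\le m$.

Moreover, there is a $T_1\lesssim1$ such that, outside an event of probability $\lesssim\alpha$, the posterior mean of $t$ lies in $[-T_1,T_1]$, its standard deviation lies in $[1/C,T_1]$, and $\int_{|\vartheta|>T_1}|\vartheta|^mp_n\lesssim n^{-3}$.
\end{lemma}

\begin{proof}
We may assume that $n$ is large.

\emph{Tails.} The variable $n^{-1/2}(|z|^2-\E|z|^2)$ is tame. So, at a cost of $n^{-2}$ in probability, we may restrict attention to the event $1/C\le|z|^2/n\le C$. Let $\pi_n^0\propto e^h$ be the posterior under a flat prior, and draw $\tau$ from it. Given $z$, passing from $r$ to $r_\tau$ resamples the component of $r$ along $z$ from its conditional law. Hence $(r_\tau,z)$ has the law of $(r,z)$. Now
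\[
\tau|z|^2/n=n^{-1/2}z\cdot r-n^{-1/2}z\cdot r_\tau ,
\]
and both terms are tame, so $\tau$ is tame on this event. By Markov's inequality there is a $T_0=(\log n)^C\ge(\log n)^2$ such that, outside a further event of probability $n^{-2}$,
\[
\int_{|t|\ge T_0-1}(1+|t|)^{m+2}\pi_n^0(t)\,dt\le n^{-3}.
\]
By (i), $\pi_n^0(t)\le C\{\pi_n^0(t-u)+\pi_n^0(t+u)\}$ for $|u|\le1$, and so $\pi_n^0(t)\le C\int_{t-1}^{t+1}\pi_n^0$. Assumption~\ref{a2} gives $\pi_n\le C\pi_n^0$. Consequently
\begin{equation}\label{eq:tail}
\sup_t\pi_n(t)\le C,\qquad\sup_{|t|\ge T_0}(1+|t|)^{m+2}\pi_n(t)\le Cn^{-3}.
\end{equation}

\emph{From a point to an interval.} Put $T=T_0^2$, and let $|t|\le T$. The derivative $h^{(k)}(t)$ is the same function of $(r_t,z)$ that $h^{(k)}(0)$ is of $(r,z)$. By (ii) and Lemma~\ref{lem:tame}(c), both $D(r_t)$ and $|h^{(k)}(t)|/D(r_t)$ are tame. Lemma~\ref{lem:tame}(b) gives $\E D^2\lesssim\alpha$, so the second part of (ii) yields
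\[
\E D(r_t)\le\E D+\{(e^{Ct^4/n}-1)\,\E D^2\}^{1/2}\lesssim\alpha .
\]
Thus $\E|h^{(k)}(t)|\lesssim\alpha$. Let $X$ be the largest error on $[-T,T]$ of the Taylor polynomial of $h$ at $0$ of degree $k-1$. Then
\begin{equation}\label{eq:taylor}
\E X\le T^{k-1}\int_{-T}^T\E|h^{(k)}(t)|\,dt\lesssim\alpha .
\end{equation}

\emph{The quadratic part.} Put $\Delta=X+g^2+n^{-1}$, so that $\E\Delta\lesssim\alpha$. Expanding $\log\pi$ to first order, we find a polynomial $G$ of degree at most two with
\[
|\log\pi_n(t)-G(t)-gt^3/6|\lesssim\Delta\qquad(|t|\le T).
\]
Discarding an event of probability $\lesssim\alpha$, we may assume that $\Delta\le(\log n)^{-C}$ with $C$ as large as needed. Then $|\log\pi_n-G|\le1$ on $[-T,T]$. By \eqref{eq:tail}, $\pi_n\ge1/(4T_0)$ somewhere in $[-T_0,T_0]$, while $\pi_n(\pm T_0)\le Cn^{-3}$. So $G$ exceeds both $G(T_0)$ and $G(-T_0)$ by at least $\log n$ at a point between them. This forces
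\[
G(t)=G(\mu)-J(t-\mu)^2/2,\qquad|\mu|\le T_0,\qquad J\ge T_0^{-2}.
\]
Also $e^{G(\mu)}\le C$ and $1/2\le\int_{-T_0}^{T_0}\pi_n\le CJ^{-1/2}$, so $J\le C$.

\emph{Standardization.} Put $u=J^{1/2}(t-\mu)$. Say that two functions of $u$ \emph{agree} if their difference is $\lesssim\Delta(1+|u|)^{-m-2}$ in absolute value. On $|t|\le T$, expand $\exp(gt^3/6)$ to first order. On $|t|>T$ we have $|u|\ge T_0-1$, so both the posterior density and the normal terms are negligible, by \eqref{eq:tail}. After normalizing, the posterior density of $u$ agrees with
\[
\phi(u)\{1+b_1\He_1(u)+b_2\He_2(u)+b_3\He_3(u)\},\qquad|b_j|\lesssim|g|\le\Delta^{1/2}.
\]
Its mean and standard deviation are therefore $b_1$ and $1+b_2$, up to errors $\lesssim\Delta$. By Taylor's theorem, standardizing subtracts $\phi(b_1\He_1+b_2\He_2)$ to first order. Hence $p_n$ agrees with $\phi(1+b_3\He_3)$.

Let $\mu_j=\int\He_j\,p_n$. Then $\mu_1=\mu_2=0$ and $\mu_3=\kappa_3$. By orthogonality, $|\kappa_3-6b_3|\lesssim\Delta$ and $|\mu_j|\lesssim\Delta$ for $4\le j\le m$. So $p_n$ agrees with $e_n$. The formal identity
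\[
\sum_{j\ge3}\kappa_jt^j/j!=\log\Big(1+\sum_{j\ge3}\mu_jt^j/j!\Big)
\]
gives $|\kappa_j|\lesssim\Delta$ for $4\le j\le m$. Taking expectations proves the first assertions. The last ones follow from \eqref{eq:tail} and the bounds on $\mu$ and $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rescaling in \S\ref{sec:cumulants} leaves $\vartheta$ unchanged and does not increase $\delta_n$. Apply Lemma~\ref{lem:reduce} with $k=4$ and $\alpha=\delta_n$. Condition (i) follows from \eqref{eq:h}. Lemmas \ref{lem:cumulants} and \ref{lem:tame}(b) give (iii), (iv) and $\E|g|\lesssim n^{-1/2}+\delta_n^{3/4}$.

By Jensen's inequality, adding the independent vector $\xi$ cannot increase the second moment of a likelihood ratio. It therefore suffices to check (ii) for $\eps-n^{-1/2}tz$ against $\eps$. With $z'$ an independent copy of $z$, the two second moments are
\[
\prod_i\E e^{t^2z_i^2/n}\le2^{Kt^2},\qquad\prod_i\E e^{t^2z_iz_i'/n}\le(1+Ct^4/n^2)^n ,
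\]
where the second bound uses $\E z_iz_i'=0$.
\end{proof}

\begin{remark}
Independence of $z$ and $f$ cannot be dropped. Let $z_i=\pm1$ and $\sigma=1$, let $\pi$ be flat, and let $f=\pm3n^{-1/2}z$ with equal probabilities. For every $n$, the posterior of $t$ is then an equal mixture of two unit normal laws whose means differ by $6$.
\end{remark}

\subsection{The expansion of the posterior distribution function}

\begin{corollary}
Under Assumptions \ref{a1}--\ref{a3}, $\|\int|p_n-e_n|\,\|_0\lesssim\delta_n$. In particular, the posterior distribution function $F_n$ of $\vartheta$ satisfies
\[
\Big\|\sup_\vartheta\big|F_n(\vartheta)-\Phi(\vartheta)+\kappa_3(\vartheta^2-1)\phi(\vartheta)/6\big|\Big\|_0\lesssim\delta_n .
\]
The uncorrected normal approximation satisfies $\|\int|p_n-\phi|\,\|_0\lesssim n^{-1/2}+\delta_n^{3/4}$.
\end{corollary}

\begin{proof}
Integrate the first bound of Theorem~\ref{thm:main} with $m=4$, and use the bound on $\kappa_3$.
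\end{proof}

\subsection{Non-normal errors}

The normal approximation does not need normal errors. The next theorem covers, for example, logistic errors whose scales are unknown, vary between units, and lie in a compact subset of $(0,\infty)$. We do not claim that its rate is sharp.

\begin{theorem}\label{thm:general}
Let $y=\psi z+r$, and let Assumptions \ref{a1} and \ref{a2} hold. Let a nuisance parameter $\eta$ be drawn from any prior. Given $\eta$, let the $r_i$ be independent with densities $\exp(\ell_{\eta,i})$, where the first three derivatives of $\ell_{\eta,i}$ are continuous and bounded by $K$. If $\E\exp\{|r|/(Kn^{1/2})\}\le2$, then
\[
\Big\|\int|p_n-\phi|\,\Big\|_0\lesssim n^{-1/4}.
\]
\end{theorem}

\begin{proof}
We check Lemma~\ref{lem:reduce} with $k=3$ and $\alpha=n^{-1/4}$. Brackets now average over $\eta$ given $(r,z)$. Write $\ell_i^{(j)}$ for $\ell_{\eta,i}^{(j)}(r_i)$, and put
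\[
s_i=-\ell_i',\qquad x=n^{-1/2}(s-\av s),\qquad S_j=\sum_i(-n^{-1/2}z_i)^j\ell_i^{(j)}.
\]
Define $R$, $\lambda_j$ and $P_j$ from this $x$ as before. Here $|x|\le C$.

Condition (i) holds because $h''(0)\ge\av{S_2}$ for every value of $r$. The ratio $L_i(u)=\exp\{\ell_{\eta,i}(r_i-u)-\ell_{\eta,i}(r_i)\}$ satisfies $|L_i-1|\le K|u|e^{K|u|}$ and $|L_i-1-us_i|\le Cu^2e^{K|u|}$. At $u=n^{-1/2}tz_i$, this gives $\E(L_i^2\mid\eta)\le1+Ct^2/n$ and $|\E_zL_i-1|\le Ct^2/n$. Condition (ii) follows by independence given $\eta$ and Jensen's inequality.

In Lemma~\ref{lem:hess}(a) we have $|S|^2\le Cn$ and $B=\av{\sum_i(s_i^2+\ell_i'')}$. Given $\eta$, the summands are independent, bounded and centered, so $\E B^2\le Cn$. Hence $\E\|H\|^2\le Cn^{3/2}$. Since $H=n\av{xx^\top}+\operatorname{diag}\av{\ell_i''}$ and $\|\av{xx^\top}\|^2=\av{R^2}$, the bounded function $D=\av{R^2}^{1/2}+n^{-1/2}$ has $\E D\le Cn^{-1/4}$.

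Differentiating three times and using $(z\cdot x)^3=P_3+3\lambda_2\,z\cdot x+\lambda_3$ gives
\[
h'''(0)=\av{P_3}+3\av{(z\cdot x)(\lambda_2+S_2)}+\av{\lambda_3+S_3}.
\]
The first term is bounded by $\Theta D$, by \eqref{eq:appell} and $|R|\le C$. The last is bounded by $\Theta n^{-1/2}$. For the middle term, put $a_i=n^{-1/2}v_{2i}\av{s_i}$, so that $|a|\le C$ and
\[
\lambda_2+S_2=-2a\cdot x-\frac1n\sum_iv_{2i}\av{s_i}^2+\frac1n\sum_iv_{2i}(s_i^2+\ell_i'')+\frac1n\sum_i(z_i^2-v_{2i})\ell_i'' .
\]
The last two terms here are bounded by $\Theta n^{-1/2}$, by \eqref{eq:rio}. The second contributes nothing, because $\av x=0$. The first contributes $-6z^\top\av{xx^\top}a$, which is bounded by $\Theta D$. This proves (iii). Lemma~\ref{lem:reduce} now bounds both $p_n-e_n$ and $\kappa_3$.
\end{proof}

\section{Relationship to Existing Approximations}
\label{sec:comparison}

The results of \citet{KK} could be applied to an integrated likelihood if it were known to be as smooth as an ordinary one. In our notation this would mean $h^{(j)}=O(n^{-(j-2)/2})$. When $\sigma$ has a bounded prior density given $f$, Lemma~\ref{lem:cumulants} supplies these orders at $t=0$ for $j=3,4$, up to logarithms, with no smoothness of the prior for $f$. The example below does not conflict with their lemma, which concerns regular likelihoods.

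The closest earlier work is that of \citet{vdB}. They consider the same regression structure, with data from the prior predictive law, and replace the projected nuisance term by a normal variable. For a Gaussian nuisance design they use the results of \citet{Reeves} to bound the expected Kullback--Leibler error. The bound involves two functionals of the nuisance posterior, one measuring concentration of the norm and one measuring average correlation, whose smallness is a hypothesis. For a nuisance vector of dimension $d$, the bound is at best of order $d^{-1/4}$. In our setting Lemmas \ref{lem:overlap} and \ref{lem:shell} prove bounds of this kind for every admissible prior, and they are strong enough to give the first correction term with a sharp remainder.

\citet{SaenzSur} treat generalized linear models with a Gaussian design and dimension proportional to $n$. For strongly log-concave product priors they show that marginal posteriors converge to Gaussian tilts of the prior. They allow a fixed signal that does not match the prior, and they identify the limit; we do neither. On the other hand, \eqref{eq:taylor} concerns the integrated likelihood alone. It applies to each coefficient of a linear regression with independent, centered, sub-Gaussian covariates and a product prior, including a spike-and-slab prior, provided Assumption~\ref{a3} holds. On a window of $(\log n)^C$ standard errors, it shows that the log of the tilt is a cubic polynomial up to an expected error $\lesssim\delta_n$. By Lemma~\ref{lem:cumulants}, the cubic coefficient tends to zero in probability.

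\section{Example}
\label{sec:example}

We now show that $\delta_n$ is the correct rate throughout its range, and that further terms do not help. Let the $z_i$ be independent uniform signs and let $\pi$ be flat. Let $\sigma^2$ be independent of $f$ and uniform on $[1,1+\rho_n]$, where $0\le\rho_n\le1$ and $\rho_n=0$ means $\sigma=1$. Then $1/\delta_n=\max(n^{1/2},n\rho_n)$.

\begin{theorem}\label{thm:lower}
Fix $m\ge5$ and a sequence $(\rho_n)$. There are a constant $C$ and finitely supported priors for $f$, satisfying Assumption~\ref{a3} with $K=4$, such that the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] For $3\le j\le m$, $|\int\He_j\,p_n|\ge\delta_n(\log n)^{-C}$. In particular this lower bound holds for $|\kappa_3|$, $|\kappa_4|$ and $|\kappa_5|$.
\item[(b)] For every polynomial $P$ of degree less than $m$, $\int|p_n-\phi P|\ge\delta_n(\log n)^{-C}$.
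\end{enumerate}
\end{theorem}

The prior is a random cloud of atoms, with Poisson weights of the kind used for the random energy model \citep{Ruelle}. The weights are tuned so that, for typical data, a single atom receives posterior probability close to $\delta_n$.

\begin{proof}
\emph{The prior.} Put $\nu=N(0,I_n)$, $\iota_0=(n/2)\log2$, $L'=\delta_n^{-1}\log n$ and $L=L'\log n$. Let $\mathcal I$ be the interval of length $L$ with right endpoint $L'-\iota_0$. Consider the finite Poisson process of pairs $(f_j,a_j)$ with intensity
\[
L^{-1}a^{-2}\,1\{\log a\in\mathcal I\}\,da\,\nu(df).
\]
Its total weight $\sum a_j$ has mean one. Draw a configuration $\Xi$ from the Poisson law reweighted by $\sum a_j$, and let $\Pi_\Xi$ give $f_j$ a mass proportional to $a_j$. Draw $f$ from $\Pi_\Xi$, and then generate the data. Until the end of the proof, probabilities include the randomness of $\Xi$.

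By the Mecke equation \citep[Theorem 4.1]{LastPenrose}, $(\Xi,f)$ has the following equivalent description. Take the original Poisson process, indexed by $j\ge1$. Add an independent point $(f_0,a_0)$ with $f_0\sim\nu$ and $\log a_0$ uniform on $\mathcal I$, and set $f=f_0$.

In particular $f\sim\nu$, so $\E[\exp(n^{-1/2}|f|)1\{|f|>2n^{1/2}\}]\to0$. With probability tending to one, therefore, $\int\exp(n^{-1/2}|f|)\,d\Pi_\Xi\le e^2+1<16$. By Jensen's inequality, $\Pi_\Xi$ then satisfies Assumption~\ref{a3} with $K=4$.

\emph{The posterior.} Condition on $z$, and let a bar denote projection onto $z^\perp$. Let $g_0$ and $g_1$ be the densities of $\sigma\bar\eps$ and $\bar f_0+\sigma\bar\eps$. Put
\[
\iota(\bar f)=\log\frac{g_0(\bar r-\bar f)}{g_1(\bar r)},\qquad u_j=a_je^{\iota(\bar f_j)},\qquad Z=\sum_{j\ge0}u_j,\qquad w_j=u_j/Z .
\]
Then
\begin{equation}\label{eq:mixture}
\pi_n(t)=\sum_{j\ge0}w_j\,\chi_j(t-\zeta_j),\qquad\zeta_j=n^{-1/2}z\cdot(r-f_j).
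\end{equation}
Here $\chi_j$ is a mixture of centered normal densities with variances in $[1,2]$, and it depends only on $\bar r-\bar f_j$.

Replacing $\sigma^2$ by $1$ changes $\log g_0$ and $\log g_1$ at a point $\bar v$ by at most $C\rho_n(n+|\bar v|^2)$. It follows that
\begin{equation}\label{eq:info}
\iota(\bar f_0)=\iota_0-|\sigma\bar\eps|^2/2+|\bar r|^2/4+O_p(1+n\rho_n)=\iota_0+O_p(1/\delta_n).
\end{equation}

\emph{An atom of weight close to $\delta_n$.} By \eqref{eq:info} and $L'=o(L)$, we have $u_0\le1$ with probability tending to one. Given $(z,r)$, the sum $\sum_{j\ge1}u_j$ has mean one. Also, given $z$, $Z$ is the density of $(\Xi,\bar r)$ with respect to the product of the Poisson law and $g_1$, so $\P(Z\le a)\le a$. Hence $1/\log n\le Z\le\log n$ with probability tending to one.

Given $(z,r)$, the pairs $(\bar f_j,u_j)$ with $j\ge1$ form a Poisson process with intensity
\[
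L^{-1}u^{-2}\,1\{\log u-\iota(\bar f)\in\mathcal I\}\,du\;e^{\iota(\bar f)}\nu(d\bar f).
\]
The measure $e^\iota\,d\nu$ is the conditional law of $\bar f_0$ given $\bar r$. By \eqref{eq:info}, it gives mass $1-o_p(1)$ to the set $|\iota-\iota_0|\le L'/2$. On that set the indicator equals one for all $u\in[1/(L\log n),1/L]$, once $n$ is large. The number of points with $u_j$ in this range is thus Poisson with mean $\{1-o_p(1)\}(\log n-1)$. With probability tending to one there is such a point. Let $J\ge1$ index the one with the largest $u_j$. Then, again with probability tending to one,
\[
\delta_n(\log n)^{-4}\le w_J\le\delta_n .
\]

The coordinates $n^{-1/2}z\cdot f_j$ with $j\ge1$ are independent and standard normal, and they have played no part in the weights or in the choice of $J$. Let $\mathcal G$ be generated by all the variables other than this coordinate of $f_J$. Given $\mathcal G$, the center $\zeta_J$ is normal with variance one, and everything else in \eqref{eq:mixture} is fixed. Also $\zeta_J=O_p(1)$.

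\emph{The effect of the atom.} Let $\pi^\circ$ be the mixture \eqref{eq:mixture} with component $J$ removed, renormalized. It is $\mathcal G$-measurable. Denote its mean and standard deviation by $t^\circ$ and $s^\circ$. Apply Theorem~\ref{thm:main} and the last part of Lemma~\ref{lem:reduce} conditionally on $\Xi$. Removing component $J$ changes each of the first $m$ moments of $t$ by $\lesssim\delta_n$. So, with probability tending to one, $|t^\circ|\lesssim1$, $1/C\le s^\circ\lesssim1$, and
\[
\mu_j^\circ=\int\He_j\Big(\frac{t-t^\circ}{s^\circ}\Big)\pi^\circ(t)\,dt
\]
satisfies $|\mu_j^\circ|\le n^{-1/3}$ for $1\le j\le m$. Let $\mu_j^J$ be the same integral against $\chi_J(t-\zeta_J)$. It is a polynomial in $\zeta_J$ of degree $j$, with $\mathcal G$-measurable coefficients and leading coefficient $(s^\circ)^{-j}$. It satisfies $|\mu_j^J|\lesssim1$ with probability tending to one.

Suppose a variable has Hermite moments $\mu=(\mu_1,\ldots,\mu_m)$, and put $s^2=1+\mu_2-\mu_1^2$. The $j$th Hermite moment $\Psi_j(\mu)$ of its standardized version is the coefficient of $v^j/j!$ in
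\[
\exp\{-v\mu_1/s+v^2(s^{-2}-1)/2\}\Big\{1+\sum_{i\ge1}\mu_i(v/s)^i/i!\Big\}.
\]
Thus $\Psi_j$ is smooth near zero, and $\Psi_j(\mu)=\mu_j+O(|\mu|^2)$ for $j\ge3$. By the mean value theorem,
\[
\int\He_j\,p_n=\Psi_j\{\mu^\circ+w_J(\mu^J-\mu^\circ)\}=w_J\{\Psi_j(\mu^\circ)/w_J+\mu_j^J+O(n^{-1/4})\}.
\]
The polynomial $\Psi_j(\mu^\circ)/w_J+\mu_j^J$ has absolute value at most $a$ only if $\zeta_J$ is within $s^\circ a^{1/j}$ of one of its $j$ complex roots. Given $\mathcal G$, this has probability at most $2js^\circ a^{1/j}$. Taking $a=(\log n)^{-C}$ with $C$ large proves (a). For $j=3,4,5$, the integral in (a) equals $\kappa_j$.

For (b), we may assume that $\int|p_n-\phi P|\le1$. Then $\int\phi|P|\le2$, so the coefficients of $P$ are bounded by $C$. Since $\int\He_m\phi P=0$, the tail bound in Lemma~\ref{lem:reduce} gives
\[
\Big|\int\He_m\,p_n\Big|=\Big|\int\He_m(p_n-\phi P)\Big|\lesssim\int|p_n-\phi P|+n^{-3}.
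\]
Now (b) follows from (a).

All of these events, including Assumption~\ref{a3} for $\Pi_\Xi$, hold together with probability tending to one. For each large $n$ we can therefore fix a configuration $\Xi$ satisfying that assumption, in such a way that their conditional probability tends to one.
\end{proof}

Taking $\rho_n=1$ gives priors for which $|\kappa_5|\ge n^{-1}(\log n)^{-C}$. For these priors the two-term Edgeworth expansion, whose error is $O(n^{-3/2})$ in a regular model, has error at least $n^{-1}(\log n)^{-C}$. Taking $\rho_n=0$ shows that, with a known variance, no fixed number of terms can guarantee a smaller power of $n$ than $n^{-1/2}$.

\end{document}
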